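\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Learning-Based Control of Mixing Plants with Finite Input and Output Sets Has Near-Square-Root Minimax Regret Exactly When the Disturbance Has a Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based control tries to match a controller that knows the unmodeled dynamics. This note determines when that can be done at an almost parametric rate with no observability, smoothness, or excitation assumption. The next state is an unknown bounded, possibly random, function of the state and input, plus an i.i.d.\ disturbance. Inputs and outputs take finitely many values, and the cost is a known bounded function of them. The plant obeys a Doeblin condition, and its unknown sensor gives each output a probability bounded away from zero. The first part proves lower bounds, for at least seven inputs, at least two outputs, and a small enough mixing constant. The second part constructs a controller, which is not computationally efficient. Together they show that the minimax regret along one trajectory, against the optimal output-feedback controller, is $T^{1/2+o(1)}$ if and only if the disturbance law is absolutely continuous. It is $T^{1/2+\Theta(1/\log\log T)}$ for uniform disturbances. For Gaussian disturbances in dimension $p$, with time-varying costs allowed, it is $\sqrt{T}\exp\big((\log T)^{2p/(2p+1)+o(1)}\big)$.
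\end{abstract}

\section{Introduction}

This note takes up a question raised by the convergence theory of learning-based model predictive control (LBMPC) \cite{lbmpc,note}. There, a plant $x^+=Ax+Bu+g(x,u)$ is controlled while $g$ is being learned, and the aim is to do as well as a controller that knows $g$. Aswani, Gonzalez, Sastry, and Tomlin \cite{note} proceed by identifying $g$. They show that this in general requires the whole state to be measured. Their nonparametric result also needs a Lipschitz $g$, sufficient excitation, and, under measurement noise, a sampling period that tends to zero. We ask how fast the \emph{cost} can converge when none of this is available. Section \ref{sec:limits} gives lower bounds, and Sections \ref{sec:filter} and \ref{sec:regret} give upper bounds.

Let $\mathcal U,\mathcal Y$ be finite sets. At time $t=1,\ldots,T$ the controller chooses $u_t\in\mathcal U$ using past inputs and outputs. The state $x_t\in\mathbb R^p$ and output $y_t\in\mathcal Y$ are then given by
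\begin{equation}\label{eq:model}
x_t=f(x_{t-1},u_t,\xi_t)+w_t,\qquad y_t\sim\kappa(\cdot\mid x_t).
\end{equation}
Here $f$ is any Borel function with values in $\mathcal X=[0,1]^p$, such as $Ax+Bu+g(x,u)$ saturated to $\mathcal X$. The $w_t$ have law $\mu$, the $\xi_t$ are uniform on $[0,1]$, and all are independent. The function $f$, the sensor $\kappa$, and the law of $x_0$ are unknown. There are no resets.

The costs $c_t(u_t,y_t)\in[0,1]$ are known functions. The \emph{regret} of a controller is its expected total cost, minus the least expected total cost of a controller that knows the plant and uses the same sensor.

Let $P_u(x,dx')$ be the transition kernel for input $u$. We call a plant \emph{$(m,\delta)$-mixing}, where $\delta>0$, if for each $u_1,\ldots,u_m$ there is a probability measure $\nu$ such that
\begin{equation}\label{eq:mix}
P_{u_1}\cdots P_{u_m}(x,\cdot)\ge\delta\nu\quad\text{and}\quad\kappa(y\mid x)\ge\delta\qquad\text{for all }x,y.
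\end{equation}
For suitable $m,\delta$, the first inequality holds for every $f$ if $\mu$ is a nondegenerate Gaussian. It also holds if $f$ is a deterministic contraction in $x$ and $\mu$ has a density bounded below on some ball, however small.

Let $\mathcal R_T(\mu)$ be the supremum over cost sequences of the minimax regret over all $(m,\delta)$-mixing plants (\ref{eq:model}). In the next two theorems, the upper bounds hold for all $\mathcal U,\mathcal Y,m,\delta$. The lower bounds assume
\begin{equation}\label{eq:size}
|\mathcal U|\ge7,\qquad|\mathcal Y|\ge2,\qquad\delta\le1/(4|\mathcal Y|).
\end{equation}

\begin{theorem}\label{thm:iff}
Assume (\ref{eq:size}), and let $\mu$ be any probability law on $\mathbb R^p$. Then $\mathcal R_T(\mu)=T^{1/2+o(1)}$ if and only if $\mu$ is absolutely continuous. If the singular part of $\mu$ has mass $\sigma>0$, then
\[
\frac{\log2}{4\log(4/\sigma)}-o(1)\le\frac{\log\mathcal R_T(\mu)}{\log T}-\frac12\le\frac{C}{\log(4/\sigma)}+o(1),
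\]
where $C$ depends only on $|\mathcal U|,|\mathcal Y|,m,\delta$. The lower bounds hold with a time-invariant cost.
\end{theorem}

\begin{theorem}\label{thm:rates}
Assume (\ref{eq:size}).
\begin{enumerate}
\item[(a)] If $\mu$ is uniform on a cube with sides parallel to the axes, then $\mathcal R_T(\mu)=T^{1/2+\Theta(1/\log\log T)}$.
\item[(b)] If $\mu=N(0,I_p)$, then $\mathcal R_T(\mu)=\sqrt T\exp\big((\log T)^{2p/(2p+1)+o(1)}\big)$.
\end{enumerate}
The lower bound uses a time-invariant cost in (a), and a time-varying cost in (b).
\end{theorem}

The upper bounds come from a result about plants $(P_u,\kappa)$ on any standard Borel state space. Put $K_{u,y}(x,dx')=P_u(x,dx')\kappa(y\mid x')$. For $\omega\in\Omega=(\mathcal U\times\mathcal Y)^m$, let $K_\omega$ be the product of the corresponding $m$ kernels. It acts by $b\mapsto bK_\omega$ on finite signed measures, with the total variation norm. We say that the plant has \emph{rank $(r,\epsilon)$} if each $K_\omega$ is within $\epsilon$, in operator norm, of an operator of rank at most $r$.

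\begin{theorem}\label{thm:upper}
Let $T\ge16$, $r\ge1$, and $0<\epsilon\le1/2$. For each cost sequence there is a controller whose regret, on every $(m,\delta)$-mixing plant of rank $(r,\epsilon)$, is at most
\[
\sqrt T\,e^{C\Gamma},\qquad\Gamma=r^2\log\log T+\frac{\log T}{\log(1/\epsilon)}.
\]
The constant $C$ depends only on $|\mathcal U|,|\mathcal Y|,m,\delta$.
\end{theorem}

The approximation error $\epsilon$ does not produce a term $\epsilon T$ here. It may tend to zero arbitrarily slowly as $r$ grows, and the exponent is still $1/2$.

\begin{remark}
Regret of order $\sqrt T$, up to logarithms, is known for linear output-feedback control \cite{lale} and for fully observed nonlinear systems with known features \cite{kakade}. For finite partially observed Markov decision processes (POMDPs) with positive transitions and an injective observation matrix, \cite{xiong} obtains $\tilde O(T^{2/3})$, and \cite{russo} obtains $\tilde O(\sqrt T)$ when that matrix is known. The episodic theories in \cite{cai,omle1,omle2} also need the outputs to reveal the hidden state in a quantitative sense. The closest assumptions to ours are those of Tan and Xu \cite{tan}, who use essentially (\ref{eq:mix}) with $m=1$. They analyze a practical algorithm under a discounted criterion, and their statistical term is $\tilde O(T^{3/4})$ with a factor depending on a covering number of the model class. We know of no earlier bound with exponent $1/2$ for arbitrary dynamics, sensors, and disturbance densities. Unlike LBMPC, our controller makes no provision for state constraints or fast computation, and its constants are large.
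\end{remark}

\section{Limitations on Learning and Control}\label{sec:limits}

We start with the negative results. The idea is that the plant can pass a hidden token from one step to the next, and the disturbance law limits how well the token survives.

\subsection{Hidden Channels}

We say that $\mu$ has \emph{$S$ channels of gain $\lambda$} if there are distinct points $z_\emptyset,z_{i,+},z_{i,-}\in\mathcal X$ and Borel functions $\psi_i$, for $0\le i\le S$, such that
\begin{equation}\label{eq:channel}
\begin{gathered}
\E\psi_i(z_{j,\pm}+w)=\pm\lambda\one\{i=j\},\qquad\E\psi_i(z_\emptyset+w)=0,\\
\textstyle\sum_i|\psi_i|\le1,\qquad\psi_0\psi_i\equiv0\quad(i\ge1).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:channel}
For every $S\ge2$, there are $S$ channels of gain $\sigma$ if $\mu$ has singular mass $\sigma>0$, of gain at least $c/S$ if $\mu$ is uniform on a cube, and of gain at least $\exp(-CS^{1/p}\log S)$ if $\mu=N(0,I_p)$. The positive constants $c,C$ depend only on $\mu$.
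\end{lemma}

\begin{proof}
In each case we find $2S+3$ points $z_a$ and functions $\chi_a$ such that $\E\chi_a(z_b+w)$ is a fixed positive multiple of $\one\{a=b\}$. We then take $\psi_i$ to be a common multiple of $\chi_{i,+}-\chi_{i,-}$.

In the singular case, choose a Lebesgue-null Borel set $D$ with $\mu(D)=\sigma$. By Fubini's theorem, $\mu(D+z)=0$ for almost every $z$. We can therefore choose points with $\mu(D+z_a-z_b)=0$ for $a\ne b$. Let $\chi_a$ be the indicator of $(z_a+D)\setminus\bigcup_{b\ne a}(z_b+D)$. These sets are disjoint, and $\E\chi_a(z_b+w)=\sigma\one\{a=b\}$.

In the uniform case, translating the functions lets us take the cube to be $[0,l]^p$. Inside a subcube of $\mathcal X$ of side less than $l$, place $2S+3$ smooth bumps $g_a$ with disjoint supports, width of order $S^{-1/p}$, and $g_a(z_a)=1$. Let $\chi_a=(-l)^p\partial_1\cdots\partial_pg_a$. Integration gives $\E\chi_a(z_b+w)=g_a(z_b)$, because the other corners of $z_b+[0,l]^p$ lie outside the subcube. Also $|\chi_a|\le CS$.

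In the Gaussian case, use the grid $\{0,1/n,\ldots,1-1/n\}^p$ with $n=\lceil(2S+3)^{1/p}\rceil$. Consider one coordinate, with density $\varphi$. Fix $b\in\{0,1\}$ and let $I_j=[b+j/n,b+(j+1)/n)$. For $\chi=\sum_{j<n}\alpha_j\one_{I_j}/\varphi$,
\[
\E\chi(z+w)=\Big(e^{-z^2/2}\int_{I_0}e^{xz}dx\Big)\sum_{j<n}\alpha_je^{jz/n}.
\]
The first factor is at least $1/(2n)$. The nodes $e^{z/n}$ lie in $[1,e]$ and are at least $n^{-2}$ apart. Lagrange interpolation thus gives a function $\chi$, vanishing outside $[b,b+1)$ and bounded by $e^{Cn\log n}$, whose mean is one at a chosen grid point and zero at the others. Take products over the coordinates, with $b=1$ for channel $0$ and $b=0$ for the other channels.
\end{proof}

We now build plants from channels. It suffices to treat $\mathcal Y=\{\pm1\}$. For larger $\mathcal Y$, split it into two parts and emit a uniform element of the part named by the bit. The sensor is
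\[
\kappa(y\mid x)=\tfrac12\big(1+\eta y\psi_0(x)\big),\qquad0\le\eta\le1/2,
\]
and $x_0=z_\emptyset+w_0$. The value $z_t=f(x_{t-1},u_t,\xi_t)$ is $z_\emptyset$ with probability $1/2$. With the other half of the probability, it is generated as follows.
\begin{itemize}
\item A special input \textsf{start} produces $z_{1,+}$.
\item Every other input $u$ has a nonnegative matrix $G_u$ with column sums at most one. Select $i\ge1$ with probability $|\psi_i(x_{t-1})|$, and then $j$ with probability $G_u(j,i)$. Produce $z_{j,\pm}$, with the sign of $\psi_i(x_{t-1})$. All unassigned probability goes to $z_\emptyset$.
\end{itemize}
Unspecified entries of $G_u$ are zero. Each $P_u(x,\cdot)$ dominates half the law of $z_\emptyset+w$, and $\kappa\ge1/4$. These plants are therefore $(m,\delta)$-mixing under (\ref{eq:size}).

Let $\zeta_t(i)$ be the probability of $z_t=z_{i,+}$ minus that of $z_t=z_{i,-}$, given $u_t$ and the earlier inputs and outputs. By (\ref{eq:channel}), the conditional mean of $y_t$ is $a_t=\eta\lambda\zeta_t(0)$. After $y_t$ is seen, Bayes' rule gives $\lambda\zeta_t(i)/(1+y_ta_t)$ as the mean of $\psi_i(x_t)$ for $i\ge1$. In both designs below, $\zeta_t(0)\ne0$ forces all other entries of $\zeta_t$ to vanish. The denominator then has no effect. Writing $e_1$ for the unit vector of channel $1$, we get
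\begin{equation}\label{eq:token}
\zeta_t=\tfrac12e_1\ \text{ if }u_t=\textsf{start},\qquad\zeta_t=\tfrac\lambda2G_{u_t}\zeta_{t-1}\ \text{ otherwise},\qquad\zeta_0=0.
\end{equation}

\subsection{Lower Bounds}

We use the standard change of measure for bandits \cite{auer}. The subscript $0$ refers to a plant with $\eta=0$, whose outputs are fair coins.

\begin{lemma}\label{lem:bandit}
Fix a controller and plants as above indexed by $\theta\in\{0,1\}^N$, $N\ge2$, with output means $a_{\theta,t}$. Let $n_\theta\ge0$ be functions of the inputs with $\sum_\theta n_\theta\le n$, and put $\Delta=\frac14(2^N/n)^{1/2}$. Suppose that, for each $\theta$, the regret on $\theta$ is at least $\frac\Delta4\E_\theta(n-n_\theta)$ and
\[
\textstyle\E_0\sum_ta_{\theta,t}^2\le\Delta^2\E_0n_\theta+1/16.
\]
Then the regret on some $\theta$ is at least $(2^Nn)^{1/2}/32$.
\end{lemma}

\begin{proof}
Choose $\theta$ with $\E_0n_\theta\le n2^{-N}$. We have $-\frac12\log(1-a^2)\le a^2$ for $|a|\le1/2$. So the chain rule bounds the relative entropy of the input-output law under $0$, with respect to that under $\theta$, by $1/8$. Pinsker's inequality gives $\E_\theta n_\theta\le n2^{-N}+n/4\le n/2$.
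\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:iff} and \ref{thm:rates}(a)]
We build a combination lock, a device familiar from POMDPs \cite{lock}. Let $N=S$, $H=S+1$, and $n=\lfloor T/H\rfloor$, and name two inputs $0$ and $1$. For $i<S$, input $\theta_i$ moves channel $i$ to channel $i+1$. Input $\theta_S$ moves channel $S$ to channel $0$. By (\ref{eq:token}), $a_{\theta,t}=\eta(\lambda/2)^H$ if the last $H$ inputs are $(\textsf{start},\theta)$, and $a_{\theta,t}=0$ otherwise.

Let $n_\theta$ count the occurrences of this word. Occurrences cannot overlap, so $\sum_\theta n_\theta\le n$. Set $\eta=\Delta(2/\lambda)^H$, which is at most $1/2$ whenever
\[
H\log(4/\lambda)\le\tfrac12\log T.
\]
For the cost $\one\{y=-1\}$, the regret is exactly $\frac\Delta2\E_\theta(n-n_\theta)$. Lemma \ref{lem:bandit} gives the bound $(2^Sn)^{1/2}/32$. By Lemma \ref{lem:channel}, we may take $H=\lfloor\log T/(2\log(4/\sigma))\rfloor$ in the singular case, and $H$ of order $\log T/\log\log T$ in the uniform case.

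Finally, $\mathcal R_T(\mu)\ge c\sqrt T$ for every $\mu$. Two distinct translates of $\mu$ differ on some set $D$. Let $f$ ignore the state, choosing the first translate with probability $1/2$ and otherwise choosing between the two according to the input. With $\kappa(1\mid x)=\frac12+\eta\one_D(x)$, this is a Bernoulli bandit with arbitrarily small gap, and the usual two-point argument \cite{auer} applies.
\end{proof}

Gaussian channels lose gain quickly as $S$ grows. To reach the right rate, we store $S^2$ bits in $S$ channels.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rates}(b)]
Let $S=2^l$ and $N=S^2$, and write $\theta=(\theta_{ij})$. Label channels $1,\ldots,S$ by strings in $\{0,1\}^l$, giving channel $1$ the zero string. Besides \textsf{start}, use six inputs, where $b\in\{0,1\}$:
\begin{itemize}
\item $\textsf{rotate}_b$ moves $(i_1,\ldots,i_l)$ to $(i_2,\ldots,i_l,i_1\oplus b)$;
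\item $\textsf{test}_b$ has $G(j,i)=\one\{\theta_{ij}=b\}/S$ for $i,j\ge1$;
\item \textsf{keep} retains channel $1$ and discards the others;
\item \textsf{read} moves channel $1$ to channel $0$ and discards the others.
\end{itemize}
A sequence of $l$ rotations adds any chosen string to the label, modulo $2$.

A \emph{scheduled round} begins with \textsf{start}. For each pair $(i,j)$ in a fixed order, it adds the string of $i$, applies one of the two tests, adds the string of $j$, and applies \textsf{keep}. It ends with \textsf{read}. Its length is $H=(2l+2)S^2+2$, and its test choices form an array in $\{0,1\}^N$. By (\ref{eq:token}), its last output has mean $\eta(\lambda/2)^HS^{-N}$ if this array equals $\theta$. Every other output mean in a scheduled round is zero.

Put $n=\lfloor T/H\rfloor$ and $\eta=\Delta(2/\lambda)^HS^N$. Lemma \ref{lem:channel} gives
\[
\log\eta\le-\tfrac12\log T+CS^{2+1/p}\log^2S.
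\]
Take the largest $S=2^l$ for which the last term is at most $\frac16\log T$. Then $\eta\le T^{-1/3}$, $H=O(\log T)$, and $N=(\log T)^{2p/(2p+1)-o(1)}$.

Divide the first $nH$ steps into rounds. Charge $1/2$ for each input that departs from the schedule, with either test allowed at test times. Charge another $1/2$ if the last output of a round is $-1$. Later steps are free. Let $n_\theta$ count the scheduled rounds with array $\theta$. Each of these contributes $(1-\Delta)/4$ to the expected cost, and any other round contributes at least $1/4$. This gives the regret hypothesis of Lemma \ref{lem:bandit}.

Let $n'$ count the unscheduled rounds. The regret on the plant with $\eta=0$ is at least $\E_0n'/2$. If this exceeds $T^{3/5}$, we are done. Otherwise, for large $T$,
\[
\textstyle\E_0\sum_ta_{\theta,t}^2\le\Delta^2\E_0n_\theta+H\eta^2(\E_0n'+1)\le\Delta^2\E_0n_\theta+1/16,
\]
and Lemma \ref{lem:bandit} finishes the proof.
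\end{proof}

\begin{remark}
If $\mu$ has no atoms and $m\ge2$, then $f$ can be taken deterministic. The theorem of \cite{dww} replaces a randomized rule with finitely many values by a deterministic rule that has the same law under each of finitely many atomless finite measures. Apply it, for each input, to the measures $\kappa(y\mid x)\mu(dx-z_a)$. The law of the process $(z_t,y_t)$ is unchanged, and the Doeblin bound holds after two steps.
\end{remark}

\section{Filtering and Prediction for Mixing Plants}\label{sec:filter}

Until the end of the proof of Theorem \ref{thm:upper}, all plants are $(m,\delta)$-mixing and have rank $(r,\epsilon)$. Positive constants $c,C$ depend only on $|\mathcal U|,|\mathcal Y|,m,\delta$.

We treat each block of $m$ steps as one step, in which a \emph{letter} $\omega_t\in\Omega$ is observed. An \emph{action} is a decision tree for the block. We identify it with the set $a\subseteq\Omega$ of letters it can produce, so that $\sum_{\omega\in a}K_\omega$ is a Markov kernel. Dividing costs by $m$ and dropping a final partial block changes only constants. We again write $T$ for the horizon, and we may assume that it is large. Policies are deterministic, and $\F_t$ is generated by $\omega_1,\ldots,\omega_t$.

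By (\ref{eq:mix}), there are probability measures $\nu_\omega$, depending on the plant, with
\begin{equation}\label{eq:minor}
K_\omega(x,\cdot)\ge\gamma\nu_\omega,\qquad\gamma=\delta^{m+1}.
\end{equation}
In particular, every word consistent with a policy has positive probability under every plant. Following the splitting technique \cite{nummelin}, let $E_t$ be the event that step $t$ uses the part $\gamma\nu_{\omega_t}$ of the kernel. We call it a \emph{regeneration}. Given the entire past, it has probability at least $\gamma$.

Put $L=\lceil C_0\log T\rceil$, where $C_0\ge1$ is a large constant. The constants in Lemmas \ref{lem:forget}, \ref{lem:span}, and \ref{lem:transfer} do not depend on $C_0$, and their proofs determine how large it must be.

\subsection{Filter Stability}

The first lemma says that the filter forgets. Comparing two conditionally independent copies is a technique from \cite{douc,klep}. An extra step is needed here because (\ref{eq:minor}) is one-sided.

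\begin{lemma}\label{lem:forget}
Fix a plant, an initial law, and a policy. Let $t\ge s+L$, and let $E$ be an event determined by the hidden and observed history up to time $s$, including any randomness used to draw $x_0$. Then
\[
\E\big\|\PP(E,x_t\in\cdot\mid\F_t)-\PP(E\mid\F_t)\PP(x_t\in\cdot\mid\F_t)\big\|\le Ce^{-cL}.
\]
\end{lemma}

\begin{proof}
Given $\omega_1,\ldots,\omega_t$, put $\beta_i=K_{\omega_{i+1}}\cdots K_{\omega_t}\one$ and $g_i=\gamma\nu_{\omega_{i+1}}(\beta_{i+1})$. Then $\beta_i\ge g_i>0$, and hence $g_i\ge\gamma g_{i+1}$. Conditionally on $\F_t$, the hidden process is a Markov chain, and
\[
\PP(E_{i+1}\mid x_i,\F_t)=\frac{g_i}{\beta_i(x_i)},\qquad
\PP(E_{i+1+j}\mid x_i,\F_t)\le\frac{g_{i+j}}{\beta_i(x_i)}\le\gamma^{-j}\frac{g_i}{\beta_i(x_i)}.
\]
Choose $J$ with $(1-\gamma)^J\le1/20$, and form $N=\lfloor L/J\rfloor$ consecutive groups of $J$ steps after time $s$. Call the group that starts from $x_i$ \emph{weak} if $g_i/\beta_i(x_i)<c_1:=\gamma^J/(20J)$.

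Given $\F_t$ and the hidden past, a weak group contains a regeneration with probability at most $1/20$. Given only the past, any group lacks a regeneration with probability at most $1/20$. Apply Azuma's inequality to each statement. Except with probability $2e^{-cN}$, at most $N/8$ weak groups contain a regeneration and at most $N/8$ groups lack one. In that case at most $N/4$ groups are weak.

Now draw two copies of the hidden process, independently given $\F_t$. Except with probability $4e^{-cN}$, at least $N/2$ groups are weak for neither copy. At the first step of each such group, both copies regenerate with conditional probability at least $c_1^2$. So they regenerate simultaneously at some time in $(s,t]$, except with probability $Ce^{-cL}$.

For $|\phi|\le1$, twice the conditional covariance of $\one_E$ and $\phi(x_t)$ is
\[
\E\big[(\one_E-\one_{E'})(\phi(x_t)-\phi(x_t'))\mid\F_t\big],
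\]
where primes denote the second copy. From the first simultaneous regeneration after $s$, the two futures are identically distributed and independent of the two pasts. That event therefore contributes zero. Taking the supremum over $\phi$, and then the expectation, gives the result.
\end{proof}

Fix a plant and a final time $t_1\le T$. Let $V_t(b)$ be the least expected cost of steps $t+1,\ldots,t_1$ when $x_t$ has law $b$.

\begin{lemma}\label{lem:span}
We have $|V_t(b)-V_t(b')|\le CL$ for all $b,b'$. Under an optimal policy for $M\le T$ steps, the total cost has variance at most $CML^2$.
\end{lemma}

\begin{proof}
Let $O_t$ be the oscillation of $V_t$. It is at most $L$ when $t_1-t\le L$. Otherwise, run the first $L$ steps of the policy that is optimal for $b$, starting from $b$ and from $b'$. Let $P,P'$ be the laws of the observed word, and let $b_L,b_L'$ be the resulting filters. Regeneration at the first step shows that $\sum\min(P,P')\ge\gamma$.

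Apply Lemma \ref{lem:forget} with a fair coin choosing between $b$ and $b'$, and with $E$ the event that it chooses $b$. The left side equals $\sum\frac{PP'}{2(P+P')}\|b_L-b_L'\|$. Hence $\sum\min(P,P')\|b_L-b_L'\|\le Ce^{-cL}\le1/T$. Since $V_{t+L}$ is $T$-Lipschitz, a maximal coupling of $P$ and $P'$ gives
\[
V_t(b')-V_t(b)\le L+\E_{P'}V_{t+L}(b_L')-\E_PV_{t+L}(b_L)\le L+1+(1-\gamma)O_{t+L}.
\]
Thus $O_t\le(L+1)/\gamma$. Under an optimal policy, the accumulated cost plus $V_t$ of the current filter is a martingale. Its increments are at most $1+CL$ in absolute value, which bounds the variance.
\end{proof}

\subsection{Linear Relations Between Plants}

Let $\ell=3L$. The \emph{window vector} $\Phi_\theta$ of a plant $\theta$ has entries
\[
\Phi_\theta(\omega_0,\ldots,\omega_i)=\nu_{\omega_0}K_{\omega_1}\cdots K_{\omega_i}\one,\qquad0\le i\le\ell.
\]
The number of entries is a large power of $T$. The next lemma shows that these vectors nevertheless lie very close to a small subspace. The reason is time invariance: the same scalars occur at every position in the window, and scalars commute.

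\begin{lemma}\label{lem:dim}
There is a linear subspace of dimension at most $d$, where $\log d\le C\Gamma$, that is within $\ell^1$ distance $e^{-\ell}$ of every $\Phi_\theta$.
\end{lemma}

\begin{proof}
Write $K_\omega=F_\omega+R_\omega$, where $\|R_\omega\|\le\epsilon$, $\|F_\omega\|\le2$, and $bF_\omega=\sum_{a=1}^r\lambda_{\omega,a}(b)\,b_{\omega,a}$. The linear functionals $\lambda_{\omega,a}$ and signed measures $b_{\omega,a}$ depend on the plant. Expand each entry of $\Phi_\theta$, and discard the terms with more than $j$ factors $R$. The total $\ell^1$ error is at most $(2|\Omega|)^{\ell+1}4^\ell\epsilon^j$. This is at most $e^{-\ell}$ for some integer $j\le1+C\ell/\log(1/\epsilon)$.

Cut each remaining term at its factors $F$. It becomes a sum of products of at most $\ell+1$ scalars of the form
\begin{equation}\label{eq:scalar}
\lambda(bR_{\omega_1'}\cdots R_{\omega_i'}),\qquad i\ge0.
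\end{equation}
Here $b$ is one of the $b_{\omega,a}$ or $\nu_\omega$, and $\lambda$ is one of the $\lambda_{\omega,a}$ or the total mass. Within a product, the lengths $i$ add up to at most $j$.

Regard the scalars (\ref{eq:scalar}) as commuting variables, named by their indices. With $q=(2r|\Omega|)^2$, there are at most $q|\Omega|^i$ variables of length $i$. The truncated vector is a sum over monomials, in which the value of each monomial multiplies an integer vector that does not depend on the plant. We take the span of these integer vectors.

It remains to count the monomials. The variables of length zero give at most $(\ell+2)^q$ choices. For the others, evaluate the generating function for total length at $1/(2|\Omega|)$. The number of choices with total length at most $j$ is then at most
\[
(2|\Omega|)^j\prod_{i\ge1}\big(1-(2|\Omega|)^{-i}\big)^{-q|\Omega|^i}\le(2|\Omega|)^je^{2q}.
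\]
We can thus take $\log d=q\log(\ell+2)+2q+j\log(2|\Omega|)\le C\Gamma$.
\end{proof}

Put $n=\lceil C_1\ell d\rceil$ for a large constant $C_1$, so that $\log n\le C\Gamma$. If $n>T$, then Theorem \ref{thm:upper} is trivial, because regret is at most $T$. We therefore assume that $n\le T$. The next proof is the pigeonhole argument of Siegel's lemma.

\begin{corollary}\label{cor:relation}
(a) For any $n$ plants, there is a nonzero $a\in\{-1,0,1\}^n$ with $\|\sum_ja_j\Phi_{\theta_j}\|_1\le e^{-L}$.

(b) There is a set $\Theta$ of at most $2^n$ plants such that every window vector is within $e^{-L}$ of that of a member of $\Theta$.
\end{corollary}

\begin{proof}
Replace each window vector by its approximation from Lemma \ref{lem:dim}. Sums of at most $n$ approximations lie in a ball of radius $Te^{C\ell}$ in the subspace. By comparison of volumes, an $e^{-\ell}$-separated subset of this ball has at most $(1+2Te^{(C+1)\ell})^d$ points. This is less than $2^n$ if $C_1$ is large.

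For (a), two of the $2^n$ subset sums are within $e^{-\ell}$. Their difference gives a relation with error at most $(n+1)e^{-\ell}\le e^{-L}$. For (b), take a maximal family of plants whose window vectors are more than $3e^{-\ell}$ apart. Their approximations are $e^{-\ell}$-separated.
\end{proof}

\subsection{From Windows to Episodes}

Fix an action $\bar a$ and a letter $\bar\omega$. Let $b_\theta$ be the law of the state of plant $\theta$ after $L$ steps of $\bar a$, started from $\nu_{\bar\omega}$, with the letters ignored. An \emph{ideal episode} consists of $M=\lceil\sqrt T\rceil$ steps started from $b_\theta$. Write $P_\theta^\pi$ for the law of its word under policy $\pi$, and let $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

The following lemma takes the place of observability. If the window vector of a plant is a combination of those of plants that predict well under a policy, then that plant also predicts well under the same policy.

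\begin{lemma}\label{lem:transfer}
Suppose $\|\Phi_{\theta_0}-\sum_{j=1}^{n'}a_j\Phi_{\theta_j}\|_1\le e^{-L}$, with $n'\le n$ and $|a_j|\le1$. Fix a policy $\pi$, put $P_j=P_{\theta_j}^\pi$, and let $Q=P_\theta^\pi$ for any plant $\theta$. Then
\[
\mathsf H^2(P_0,Q)\le Cn^2L^2\sum_{j\ge1}\mathsf H^2(P_j,Q)+T^{-10}.
\]
\end{lemma}

\begin{proof}
We first reduce to one-step predictions. For a history $h=(\omega_1,\ldots,\omega_t)$, let $\rho_{j,t}=\sqrt{P_j(h)/Q(h)}$. Let $q_{j,t}$ and $q_t$ be the conditional laws of the next letter under $P_j$ and $Q$. Let $\tau$ be the first time that some $\rho_{j,t}$, $j\ge0$, leaves $[1/2,2]$, or $M$ if there is none. Since $\E_Q[\rho_{j,t+1}\mid\F_t]=\rho_{j,t}(1-\frac12\mathsf H^2(q_{j,t},q_t))$, we have
\begin{equation}\label{eq:Z}
Z_j:=\E_Q(\rho_{j,\tau}-1)^2=\E_Q\sum_{t<\tau}\rho_{j,t}\mathsf H^2(q_{j,t},q_t)\le\mathsf H^2(P_j,Q).
\end{equation}
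Markov's inequality gives $Q(\tau<M)\le4\sum_{j\ge0}Z_j$. Using $\rho\le2+(\rho-1)^2$, we get
\begin{equation}\label{eq:stop}
\mathsf H^2(P_0,Q)\le Z_0+2\E_Q\big[\rho_{0,\tau}\one\{\tau<M\}\big]\le19\sum_{j\ge0}Z_j.
\end{equation}

Next we show that, on $\{t<\tau\}$, there are $\F_t$-measurable numbers $\alpha_j$ and a vector $e$ with
\begin{equation}\label{eq:pred}
q_{0,t}=\sum_{j\ge1}\alpha_jq_{j,t}+e,\qquad|\alpha_j|\le512L,\qquad\E_{P_0}\big[\one\{t<\tau\}\|e\|_1\big]\le CnL^2e^{-cL}.
\end{equation}
On this event, all ratios $P_i/P_j$ of prefixes of $h$ are at most $16$. If $t<2L$, then $P_j(h\omega)$ is obtained from $\Phi_{\theta_j}$ by summing over the $L$ ignored letters. In that case (\ref{eq:pred}) holds with $\alpha_j=a_jP_j(h)/P_0(h)$.

Let $t\ge2L$, and consider $s\in I=\{t-2L+1,\ldots,t-L\}$. Write $h^-=(\omega_1,\ldots,\omega_{s-1})$ and $v_j=P_0(h^-)/P_j(h^-)$. For words consistent with $\pi$,
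\[
P_j(E_s,h\omega)=\gamma P_j(h^-)\Phi_{\theta_j}(\omega_s,\ldots,\omega_t,\omega).
\]
The hypothesis and Lemma \ref{lem:forget} give, respectively,
\begin{align*}
\sum_{h,\omega}\Big|P_0(E_s,h\omega)-\sum_{j\ge1}a_jv_jP_j(E_s,h\omega)\Big|&\le e^{-L},\\
\sum_{h,\omega}\big|P_j(E_s,h\omega)-P_j(E_s,h)q_{j,t}(\omega)\big|&\le Ce^{-cL}\qquad(j\ge0).
\end{align*}
Let $A_s$ be the event that $t<\tau$ and $P_0(E_s\mid h)\ge1/(2L)$. On $A_s$, set
\[
\alpha_j=a_jv_jP_j(E_s,h)/P_0(E_s,h).
\]
Then $|\alpha_j|\le16\cdot16\cdot2L$, and the two estimates give $\E_{P_0}[\one_{A_s}\|e\|_1]\le CnLe^{-cL}$. We use the first $s\in I$ for which $A_s$ holds.

If $t<\tau$ and no $A_s$ holds, take $\alpha_j=0$ and $e=q_{0,t}$. Given such a history, the $P_0$-probability that $I$ contains no regeneration is at least $1/2$. These histories therefore have total probability at most $2(1-\gamma)^L$. This proves (\ref{eq:pred}).

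Summing (\ref{eq:pred}) over the next letter gives $|1-\sum_j\alpha_j|\le\|e\|_1$. Hence
\[
q_{0,t}-q_t=\sum_{j\ge1}\alpha_j(q_{j,t}-q_t)+e',\qquad\|e'\|_1\le2\|e\|_1.
\]
Put $\chi(v)=\sum_\omega\min\{|v(\omega)|,v(\omega)^2/q_t(\omega)\}$. For a probability vector $q'$, we have $\frac16\chi(q'-q_t)\le\mathsf H^2(q',q_t)\le\chi(q'-q_t)$. We also have $\chi(\alpha v)\le\max(1,\alpha^2)\chi(v)$, and $\chi$ of a sum of $k$ vectors is at most $k^2$ times the sum of their values of $\chi$. It follows that
\[
\mathsf H^2(q_{0,t},q_t)\le Cn^2L^2\sum_{j\ge1}\mathsf H^2(q_{j,t},q_t)+Cn^2\|e\|_1.
\]
Sum over $t<\tau$ and take expectations under $Q$, noting that $Q\le4P_0$ on these histories. By (\ref{eq:Z}) and $n,M\le T$,
\[
Z_0\le Cn^2L^2\sum_{j\ge1}Z_j+CT^4L^2e^{-cL}.
\]
For large $C_0$, the result follows from (\ref{eq:Z}) and (\ref{eq:stop}).
\end{proof}

\section{Regret Proofs}\label{sec:regret}

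\subsection{Controller Design}

We use the optimistic maximum likelihood rule of \cite{omle1,omle2}, whose ancestor in adaptive control is cost-biased estimation \cite{kumar}. It is applied to the finite set $\Theta$ from Corollary \ref{cor:relation}.

There are $N=\lfloor T/(M+L)\rfloor$ episodes of length $M$. Each is preceded by $L$ steps of $\bar a$, whose letters are discarded. The action $\bar a$ is also used in any leftover steps. Let $J_k(\theta)$ be the optimal cost of an ideal episode for plant $\theta$, with the cost functions of episode $k$. Put $\beta=2\log(T|\Theta|)$.

Suppose the earlier episodes used policies $\pi_i$ and produced words $h_i$. The controller computes
\[
\Lambda_k(\theta)=\sum_{i<k}\log P_\theta^{\pi_i}(h_i),\qquad\Theta_k=\Big\{\theta\in\Theta:\Lambda_k(\theta)\ge\max_\Theta\Lambda_k-\beta\Big\}.
\]
It selects a minimizer $\theta_k$ of $J_k$ over $\Theta_k$, and runs a policy $\pi_k$ that attains $J_k(\theta_k)$.

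\subsection{General Plants}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\theta^*$ be the true plant, and choose $\theta^\circ\in\Theta$ with $\|\Phi_{\theta^*}-\Phi_{\theta^\circ}\|_1\le e^{-L}$. Lemma \ref{lem:transfer}, with $n'=1$ and $Q=P_1$, gives $\mathsf H^2(P_{\theta^*}^\pi,P_{\theta^\circ}^\pi)\le T^{-10}$ for every $\pi$. By (\ref{eq:minor}), the law of the state at the start of an episode, given the earlier episode words, is within $2(1-\gamma)^L$ of $b_{\theta^*}$. At an additive cost $O(1)$, we may therefore assume that the words come from ideal episodes of $\theta^\circ$.

By Lemma \ref{lem:span}, every controller for $\theta^*$ has expected cost at least $J_k(\theta^*)-CL$ during episode $k$. Also $|J_k(\theta^*)-J_k(\theta^\circ)|\le1$. Let $\bar J_k$ be the expected cost of $\pi_k$ in an ideal episode of $\theta^\circ$. The regret is then at most
\begin{equation}\label{eq:reg}
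\E\sum_k\big(\bar J_k-J_k(\theta^\circ)\big)+CL\sqrt T.
\end{equation}

For each $\theta\in\Theta$, the exponential of half of
\[
\Lambda_k(\theta)-\Lambda_k(\theta^\circ)+\sum_{i<k}\mathsf H^2(P_\theta^{\pi_i},P_{\theta^\circ}^{\pi_i})
\]
is a nonnegative supermartingale in $k$ that starts at one. By Ville's inequality and a union bound, the displayed quantity is at most $\beta$ for all $k$ and $\theta$, with probability at least $1-1/T$. The exceptional event contributes at most one to (\ref{eq:reg}), and we work outside it. Writing $D_{ik}=\mathsf H^2(P_{\theta_k}^{\pi_i},P_{\theta^\circ}^{\pi_i})$, we obtain
\begin{equation}\label{eq:conf}
\theta^\circ\in\Theta_k\quad\text{and}\quad\sum_{i<k}D_{ik}\le2\beta\qquad\text{for all }k.
\end{equation}

We next bound $\sum_kD_{kk}$, which amounts to verifying an eluder-type condition like that of \cite{omle2}. Take any set $I$ of $n$ episodes, and apply Corollary \ref{cor:relation}(a) to their selected plants. Let $i$ be the earliest episode with a nonzero coefficient. The relation expresses $\Phi_{\theta_i}$ through later plants. Lemma \ref{lem:transfer}, with policy $\pi_i$, gives
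\begin{equation}\label{eq:diag}
D_{ii}\le Cn^2L^2\sum_{k\in I,\,k>i}D_{ik}+T^{-10}.
\end{equation}
Fix $v\in[1/T,2]$, and let $N_v$ be the number of episodes with $D_{kk}\ge v$. If $N_v\ge n$, choose $I$ uniformly among the $n$-element subsets of these episodes. By (\ref{eq:conf}), the mean of $\sum_{i,k\in I,\,i<k}D_{ik}$ is at most $(n/N_v)^2\cdot2\beta N_v$. Applying (\ref{eq:diag}) to a set that does no worse than the mean gives $v/2\le C\beta n^4L^2/N_v$. Whether or not $N_v\ge n$, we conclude that $N_v\le C\beta n^4L^2/v$. Integration over $v$ gives
\[
\sum_kD_{kk}\le W:=C\beta n^4L^3.
\]
Since $\beta\le2\log T+2n$, we have $W\le e^{C\Gamma}$.

Finally, let $X\in[0,M]$ be the cost of episode $k$, and put $P=P_{\theta_k}^{\pi_k}$ and $Q=P_{\theta^\circ}^{\pi_k}$. Then
\[
\E_QX-\E_PX=\sum(X-\E_PX)\Big[(\sqrt Q-\sqrt P)^2+2\sqrt P(\sqrt Q-\sqrt P)\Big].
\]
By the Cauchy--Schwarz inequality, this is at most $MD_{kk}+2\sqrt{\operatorname{Var}_P(X)D_{kk}}$. The policy is optimal for $\theta_k$, so Lemma \ref{lem:span} gives $\operatorname{Var}_P(X)\le CML^2$. By (\ref{eq:conf}), $\E_PX=J_k(\theta_k)\le J_k(\theta^\circ)$. Therefore
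\[
\sum_k\big(\bar J_k-J_k(\theta^\circ)\big)\le MW+CL\sqrt{MNW}\le\sqrt T\,e^{C\Gamma}.
\]
Together with (\ref{eq:reg}), this proves the theorem.
\end{proof}

\begin{remark}
A mixing POMDP with $r$ states has rank $(r,1/T)$, so the bound is $\sqrt T(\log T)^{Cr^2}$ with no revealing condition. This is consistent with the $T^{2/3}$ lower bound of \cite{chen}, which applies while $T$ is below an exponential in the size of the problem.
\end{remark}

\subsection{Additive Disturbances}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:iff} and \ref{thm:rates}]
For a plant (\ref{eq:model}), each $K_\omega$ factors through the map $b\mapsto b*\mu$ on signed measures supported in $\mathcal X$, and the other factors have norm at most one. It suffices to approximate this one map.

Partition $\mathcal X$ into $k^p$ equal cubes $\mathcal X_i$ with centers $z_i$, and let $\mu_{ac}$ be the absolutely continuous part of $\mu$. The operator $b\mapsto\sum_ib(\mathcal X_i)\mu_{ac}(\cdot-z_i)$ has rank at most $k^p$. Its error is at most
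\begin{equation}\label{eq:modulus}
\sigma+\sup_{\|z\|_\infty\le1/k}\|\mu_{ac}(\cdot-z)-\mu_{ac}\|.
\end{equation}
Translation is continuous in $L^1$, so this tends to $\sigma$. For every $\epsilon\in(\sigma,1/2]$, Theorem \ref{thm:upper} thus applies with a fixed $r$, and gives
\[
\limsup_{T\to\infty}\frac{\log\mathcal R_T(\mu)}{\log T}\le\frac12+\frac C{\log(1/\epsilon)}.
\]
Letting $\epsilon\downarrow\sigma$ proves the upper bounds of Theorem \ref{thm:iff} for $0\le\sigma<1/4$. For $\sigma\ge1/4$, the bound follows from $\mathcal R_T(\mu)\le T$.

For the uniform law, (\ref{eq:modulus}) is $O(1/k)$. Taking $k=\lceil(\log T)^{1/(3p)}\rceil$ gives $\Gamma=O(\log T/\log\log T)$.

For the Gaussian density, write $\varphi(x-z)=\varphi(x)e^{-|z|^2/2}e^{x\cdot z}$, and keep the terms of degree less than $k$ in the last factor. The resulting operator has rank at most $k^p$. Its error is at most
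\[
\sup_{z\in\mathcal X}\E\sum_{i\ge k}\frac{|w\cdot z|^i}{i!}\le e^{-k}\sup_{z\in\mathcal X}\E\exp(e|w\cdot z|)=O(e^{-k}).
\]
Taking $k=\lceil(\log T)^{1/(2p+1)}\rceil$ gives $\Gamma=O\big((\log T)^{2p/(2p+1)}\log\log T\big)$.
\end{proof}

\begin{remark}
The only knowledge of the plant that the controller uses is $m,\delta,r,\epsilon$. The hypotheses on the plant are preserved when $m,r,\epsilon$ increase or $\delta$ decreases. So we may take $r=\lceil(\log T)^{1/3}\rceil$ and $\epsilon=1/\log\log T$, and let $m$ and $1/\delta$ grow slowly enough with $T$. By (\ref{eq:modulus}), this one sequence of controllers has regret at most $T^{1/2+o(1)}$ on each mixing plant (\ref{eq:model}) whose disturbance has a density of bounded variation. It needs neither the dimension of the state, nor the disturbance law, nor the mixing constants.
\end{remark}

\end{document}
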